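# Unbeatable Principles of Group Voting in a Stochastic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society of $n$ participants, made up of egoists and a jointly voting group of size $g$, decides on random proposals by threshold majority. The group's voting principle uses only its members' capital increments. It is called *unbeatable* if the members gain in expectation at least as much as the egoists for every distribution of independent, identically distributed increments with finite mean. A monotone principle is shown to be unbeatable if and only if it respects two explicit bounds on the number of members who gain. For $g>n/2$, necessity is proved for deterministic symmetric principles. Among the principles respecting the bounds, one is best for the group in all environments at once. For simple majority, odd $n$, and the neutral normal environment, it retains more than $\sqrt{2/\pi}$ of the largest possible gain, and as $g\to\infty$ its relative loss vanishes exactly when $g/n^{2/3}\to\infty$. In the same setting, a group allowed to split its votes can stay unbeatable with relative loss $O(g^{-1/2})$.

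## 1. INTRODUCTION

The model of voting in a stochastic environment was used in [1, 2] to compare selfish and collective behavior. Its guiding scenario is that egoists see the members of an open group grow richer and join them. At some decision thresholds, however, the egoists do better than the group. Two corrections of the intragroup threshold, Principles A′ and A″, were examined in [1] on numerical examples. The first goes back to [2]. It removes the egoists' lead only in some cases, and it reduces the group's own gain.

Later work optimized the claims of a group for a known normal environment [3, 4] and the decision threshold for general distributions [5]. The closest result is Theorem 5 of Chebotarev and Ivanova [6]. It concerns a group that votes by its total gain in the neutral normal environment. The number of integer thresholds at which such a group is ahead at every size $2\le g\le n-1$ is asymptotic to $2(27/32)^{1/3}n^{2/3}$, a vanishing fraction of all thresholds. Whether forming a bloc benefits its members has also been studied for a priori voting power [7] and for party formation [8].

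We ask which principles keep the group at least level with the egoists *whatever the environment is*, and what this guarantee costs. Section 3 describes these principles and finds the best of them. In every normal environment, the best one is strictly ahead at all sizes $2\le g\le n-1$ for $n-2$ of the $n$ thresholds. The lemmas are stated in Section 2, and the proofs are collected in the Appendix.

The model is as follows. There are $\ell\ge1$ egoists and $g=n-\ell\ge1$ group members. A *proposal* is a random vector $d=(d_1,\dots,d_n)$ of capital increments with finite expectations, and its distribution is the *environment*. The environment is *exchangeable* if it is invariant under permutations of the participants. It is *i.i.d.* if the $d_i$ are independent and identically distributed, and *normal* if, in addition, $d_i\sim N(\mu,\sigma^2)$ with $\sigma>0$.

Participant $i$ is a *winner* if $d_i>0$ and a *loser* otherwise. Let $X$ and $Y$ be the numbers of winners among the egoists and in the group. An egoist votes "for" exactly when he is a winner. For a decision threshold $0\le\alpha<1$, acceptance requires at least
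$$k=[\alpha n]+1$$
votes, where $[\cdot]$ is the integer part. An accepted proposal is added to the vector of capitals, and a rejected one changes nothing.

Let $u\in\mathbb R^g$ be the vector of the members' increments. A *principle* is a Borel function $h:\mathbb R^g\to[0,1]$. All members vote "for" with probability $h(u)$, and otherwise all vote "against." A principle may depend on $n,g,\alpha$, but not on the environment. It is *monotone* if it is nondecreasing in each coordinate. It is *regular* if it is monotone, symmetric, and takes only the values 0 and 1. The following principles are regular.

**Principle A$_m$** (quota $m$, $0\le m\le g+1$). *The group supports the proposal exactly when $Y\ge m$.*

**Principle B.** *The group supports the proposal exactly when the mean $\bar u$ of its members' increments is positive.*

Principles A and A″ of [1] have the quotas $[g/2]+1$ and $[\alpha g]+1$. We count zero increments as losses, which is immaterial in the normal environments of [1].

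A given proposal is accepted with probability
$$I=\mathbf 1\{X\ge k\}+h(u)\,\mathbf 1\{k-g\le X<k\}.\tag{1}$$
Let $\bar e$ be the mean proposed increment of the egoists, and let $M$ denote expectation. The expected one-step gains per member and per egoist, and the *advantage* of the group, are
$$M_{\mathcal G}=M(\bar uI),\qquad M_{\mathcal E}=M(\bar eI),\qquad \Delta=M_{\mathcal G}-M_{\mathcal E}.$$
A principle is **unbeatable** if $\Delta\ge0$ in every i.i.d. environment. The word is borrowed from the theory of repeated games [9].

Below, $f$ and $F$ are the standard normal density and distribution function. In an i.i.d. environment, $p=P\{d_i>0\}$ and $q=1-p$. We put $\binom Nj=0$ unless $0\le j\le N$.

## 2. LEMMAS OF THE "SHUFFLED PROPOSAL"

A *shuffled proposal of level $s$* is a uniformly random permutation of a fixed vector $z\in\mathbb R^n$ with $s$ positive entries. Every exchangeable environment is a mixture of shuffled proposals. Let $z_+$ and $z_-$ be the means of the positive and of the remaining entries of $z$; the mean of an empty list is taken to be zero. A value $y$ is *feasible* if $P\{Y=y\}>0$.

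**Lemma 1.** *Let $H(u)$ be bounded, symmetric, and monotone. For a shuffled proposal of level $s$, the function $\bar H(y)=M(H\mid Y=y)$ is nondecreasing on the feasible values, and for each of them*
$$M\big((\bar u-\bar e)H\mid Y=y\big)\ge(z_+-z_-)\Big(\frac yg-\frac{s-y}{\ell}\Big)\bar H(y).\tag{2}$$

Thus a monotone use of the magnitudes of the increments can only help the group, and it remains to count winners. Put
$$K_s(y)=\binom{g-1}{y-1}\binom{\ell-1}{s-y}.$$

**Lemma 2.** *In the setting of Lemma 1, let $H\ge0$. If $m\le b$ are integers with $K_s(m)\ge K_s(b+1)$, then*
$$M\big((\bar u-\bar e)\,H\,\mathbf 1\{m\le Y\le b\}\big)\ge0.$$

Define the integers $y_-,y_+\in\{0,\dots,g\}$ by
$$y_-=g-[\tau(n-k)],\qquad y_+=[\tau(k-1)],\qquad
\tau(j)=\begin{cases}j\min(1,g/\ell),&j<\ell,\\ g,&j\ge\ell.\end{cases}\tag{3}$$

**Lemma 3.** (a) *One has $y_-\le[\alpha g]+1\le y_++1$.*

(b) *If $s<k$, $b=s-k+g$, and $y_-\le m\le b$, then $K_s(m)\ge K_s(b+1)$.*

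## 3. GENERAL DESCRIPTION OF THE UNBEATABLE PRINCIPLES

### 3.1. Advantage of the Group Member

We say that a principle *respects the bounds* if
$$h(u)=0\ \text{ whenever }Y<y_-,\qquad h(u)=1\ \text{ whenever }Y>y_+.\tag{4}$$
The two requirements are compatible by Lemma 3(a).

**Theorem 1.** *Let $n$, $g$, and $\alpha$ be arbitrary.*

(a) *A monotone principle that respects the bounds gives $\Delta\ge0$ in every exchangeable environment. In particular, it is unbeatable.*

(b) *If $g\le\ell$, then every unbeatable principle, monotone or not, respects the bounds.*

(c) *If $g>\ell$, then every regular unbeatable principle respects the bounds.*

For $g\le\ell$, condition (4) says:
$$\text{vote ``against'' if }\ \frac Yg<\frac{k-g}{\ell},\qquad \text{vote ``for'' if }\ \frac Yg>\frac{k-1}{\ell}.\tag{5}$$
By (1), the group decides the outcome exactly when the share of winners among the egoists lies between these two fractions. So the group has a free choice only while its own share of winners lies in the same interval.

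Regularity cannot be omitted from (c). Let $g=4$, $\ell=2$, $k=5$, so that $y_-=3$. Take $h=0$ for $Y\le1$, $h=2/3$ for $Y=2$, and $h=1$ for $Y\ge3$. Then
$$M\big((Y/4-X/2)I\big)=(2-2)p^4q^2+(1-1)p^5q=0.$$
By (6) below, this principle is unbeatable, although it violates (4).

The guarantee in (a) extends from expectations to distributions.

**Corollary 1.** *Let a symmetric monotone principle respect the bounds. In any exchangeable environment, the actual one-step increment of each member stochastically dominates that of each egoist.*

Suppose that successive proposals are independent, the starting capitals are equal, and nobody leaves the vote. Coupling the increments step by step then shows that a member is no more likely than an egoist to fall below any given level by any given time.

### 3.2. Voting Principles A′, A″, and B

Let $h$ depend only on $Y$, and let the environment be i.i.d. with $0<p<1$. Write $z_+=M(d_i\mid d_i>0)$ and $z_-=M(d_i\mid d_i\le0)$. Conditioning on the set of winners gives
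$$\Delta=(z_+-z_-)\,M\big((Y/g-X/\ell)\,I\big).\tag{6}$$
The sign of (6) depends on the environment only through $p$, and normal environments realize every $p\in(0,1)$. For $p\in\{0,1\}$ one has $\Delta=0$. Theorem 1 and Lemma 3(a) therefore settle the question for quotas within the original normal model as well.

**Corollary 2.** *For Principle* A$_m$, *the following are equivalent:*

1. *$\Delta\ge0$ in all normal environments;*
2. *$\Delta\ge0$ in all exchangeable environments;*
3. *$y_-\le m\le y_++1$.*

*In particular, Principle* A″ *is unbeatable for all $n$, $g$, and $\alpha$.*

A small group has almost no alternative to A″. If $g(g-1)<\ell$, then (5) leaves at most one value of $Y$ free. At all other values, every unbeatable principle coincides with A″.

Principle A′ has the quota $[\alpha'g]+1$, where $\alpha'$ is the point of the interval from $(\alpha n-g)/\ell$ to $\alpha n/\ell$ nearest to $1/2$. It rests on the idea, due to [2], of copying the threshold that the egoists face. Comparison with (5) shows that for $g\le\ell$ this quota is within one of the unbeatable range. It can miss that range. For $n=300$, $g=24$, and $\alpha=173/300$, it equals 13, whereas $y_-=14$.

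Principle B takes both values at each $Y\in\{1,\dots,g-1\}$. Hence it is unbeatable if and only if $y_-\le1$ and $y_+\ge g-1$. It can lose even under simple majority. For example, let $n=15$ and $g=3$, and let the increments equal $3$ or $-1$ with equal probabilities. Then B coincides with A$_1$, and (6) gives $\Delta=-33/4096$.

### 3.3. Principle B′ and the Increment of the Group's Capital

**Principle B′.** *The group votes "against" if $Y<y_-$, votes "for" if $Y>y_+$, and follows Principle B otherwise.*

For $n=300$ and $g=24$, the sizes used in Fig. 2 of [1], Principle B is consulted only at $Y\in\{12,13\}$ if $\alpha=0.5$, and only at $Y\in\{14,15\}$ if $\alpha=0.6$.

**Theorem 2.** (a) *Principle* B′ *is regular and unbeatable. In every environment, it maximizes $M_{\mathcal G}$ among the principles that respect the bounds. These include all unbeatable principles if $g\le\ell$, and all regular unbeatable principles if $g>\ell$.*

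(b) *If $2\le g\le n-1$ and $2\le k\le n-1$, then both* A″ *and* B′ *give $\Delta>0$ in every normal environment.*

By (1), Principle B maximizes $M_{\mathcal G}$ when no constraint is imposed. In the neutral environment we therefore measure the cost of being unbeatable by the ratio $R(h)=M_{\mathcal G}(h)/M_{\mathcal G}(\mathrm B)$. Put $\rho=\sqrt{2/\pi}\approx0.798$ and $\rho'=\sqrt{1-\rho^2}$.

**Theorem 3.** *Let $n$ be odd, $\alpha=1/2$, and the environment be $N(0,\sigma^2)$.*

(a) *For every $g$, one has $R(\mathrm B')>\rho$.*

(b) *If $g\to\infty$ and $g^{3/2}/n\to c\in[0,\infty]$, then*
$$R(\mathrm B')\to1-2F\Big(-\frac c{\rho'}\Big)+2\rho\,e^{-c^2/2}F\Big(-\frac{\rho c}{\rho'}\Big).\tag{7}$$
*This limit increases strictly from $\rho$ at $c=0$ to $1$ at $c=\infty$.*

In this setting, a group with $1\ll g\ll n^{2/3}$ must give up about a fifth of its gain to be unbeatable. For $g\gg n^{2/3}$, the guarantee is asymptotically free.

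### 3.4. Splitting the Votes

Under simple majority, the loss just found comes from the requirement that all members vote alike. The following principle drops this requirement. The quantities $M_{\mathcal G}$, $\Delta$, and $R$ are defined as before, with $I$ the indicator of acceptance.

**Principle C.** *If $\bar u>0$, the group casts $\min(2Y,g)$ votes "for" and the rest "against." Otherwise it casts $\min(2(g-Y),g)$ votes "against" and the rest "for."*

In other words, the side favored by the total gain has its votes doubled. Let $M_0=M(\bar u\,\mathbf 1\{X+Y\ge k\})$ be the members' expected gain if the group dissolves and they vote as egoists.

**Theorem 4.** *Let $\alpha=1/2$.*

(a) *Principle* C *gives $\Delta\ge0$ and $M_{\mathcal G}\ge M_0$ in every exchangeable environment.*

(b) *If $n$ is odd and the environment is $N(0,\sigma^2)$, then $R(\mathrm C)\ge1-(\sqrt{2\pi}-2)/\sqrt g$.*

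(c) *If $3\le g<\ell/3$, then every unbeatable principle of joint voting gives $M_{\mathcal G}<M_0$ in some i.i.d. environment.*

## 4. CONCLUSIONS

The egoists' advantage can be eliminated at every threshold and group size, in all exchangeable environments, with no knowledge of the distribution. For monotone principles of a group that is not a majority, and for regular principles of any group, condition (4) is necessary and sufficient for this. The best principle satisfying (4) is B′. Its cost was found for simple majority and odd $n$ in the neutral normal environment. In that setting, a large group can avoid almost all of the cost by splitting its votes.

Two descriptions remain open. One concerns nonregular unbeatable principles for $g>\ell$. The other concerns principles that use the magnitudes of the increments and need to succeed only in normal environments. Note also that $\Delta$ compares the two categories at a fixed group size, as do the imitation rules of [2]. It does not measure the gain of an egoist who takes into account that his joining changes $g$.

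## APPENDIX

**Proof of Lemma 1.** The group receives the entries of $z$ indexed by a uniformly random $g$-element set $\Gamma$. Let $y$ and $y+1$ be feasible, and condition on $Y=y$. Replace a uniformly chosen losing index in $\Gamma$ by a uniformly chosen winning index outside $\Gamma$. The new set is uniform among those with $Y=y+1$, and $H$ has not decreased. Hence $\bar H(y)\le\bar H(y+1)$.

Put $c_j=M(H\,\mathbf 1\{j\in\Gamma\}\mid Y=y)$. Let $z_i\ge z_j$, with $i$ and $j$ both winning or both losing. Interchanging $i$ and $j$ maps the sets containing $j$ but not $i$ bijectively onto the sets containing $i$ but not $j$. It preserves $Y$ and does not decrease $H$. So $c_i\ge c_j$.

The $c_j$ sum to $y\bar H(y)$ over the winning indices and to $(g-y)\bar H(y)$ over the losing ones. Chebyshev's sum inequality, applied to each class, gives
$$M(\bar uH\mid Y=y)=\frac1g\sum_jz_jc_j\ge\frac{yz_++(g-y)z_-}{g}\,\bar H(y)=M(\bar u\mid Y=y)\,\bar H(y).$$
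Since $g\bar u+\ell\bar e$ is constant, $\bar u-\bar e$ is an increasing affine function of $\bar u$. So the inequality between the outer terms also holds with $\bar u-\bar e$ in place of $\bar u$. Finally,
$$M(\bar u-\bar e\mid Y=y)=(z_+-z_-)\big(y/g-(s-y)/\ell\big),$$
which gives (2). $\square$

**Proof of Lemma 2.** We have $P\{Y=y\}=\binom gy\binom\ell{s-y}/\binom ns$. The identity $\frac jN\binom Nj=\binom{N-1}{j-1}$ and Pascal's rule give, for every integer $y$,
$$\omega(y):=\Big(\frac yg-\frac{s-y}\ell\Big)\binom gy\binom\ell{s-y}=K_s(y)-K_s(y+1).$$
The number $\omega(y)$ vanishes at infeasible $y$ and has the sign of $y-gs/n$ at feasible $y$.

Let $\kappa\ge0$ be the value of $\bar H$ at the largest feasible $y\le gs/n=M(Y)$. Since $\bar H$ is nondecreasing, $\omega(y)\bar H(y)\ge\kappa\,\omega(y)$ for all feasible $y$. Summing (2) over $m\le y\le b$, we find that the expectation in question is at least
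$$\binom ns^{-1}(z_+-z_-)\,\kappa\,\big(K_s(m)-K_s(b+1)\big)\ge0.\qquad\square$$

**Proof of Lemma 3.** (a) We claim that if integers $i$ and $j$ satisfy $1\le j\le n$ and $0\le i<gj/n$, then $i\le\tau(j-1)$. This is clear for $i=0$. For $i\ge1$, we have $i<g$, $i\le j-1$, and $i\ell<(j-i)g\le(j-1)g$. These inequalities prove the claim.

Since $(k-1)/n\le\alpha<k/n$, the claim applies to $(i,j)=([\alpha g],k)$ and to $(i,j)=(g-[\alpha g]-1,\,n-k+1)$. This gives the two inequalities.

(b) Put $a=k-g\le\ell$. Then $K_s(b+1)=\binom{g-1}b\binom{\ell-1}{a-1}$, which is zero if $a\le0$.

Let $a\ge1$. Then $n-k=\ell-a<\ell$, and the condition $m\ge y_-$ means that
$$\frac{g-m}g\le\frac{\ell-a}\ell\qquad\text{and}\qquad g-m\le\ell-a.\tag{A.1}$$
In particular, $1\le m\le b\le g-1$. Since $s-m=a+b-m$,
$$\frac{K_s(m)}{K_s(b+1)}=\prod_{i=0}^{b-m}\frac{\ell-a-i}{a+i}\cdot\frac{m+i}{g-m-i}.$$
All terms here are positive. The $i$th factor is at least 1 exactly when $(g-m-i)/g\le(\ell-a-i)/\ell$. For $g\le\ell$, this follows from the first inequality of (A.1) and $i/g\ge i/\ell$. For $g>\ell$, it follows from the second. $\square$

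**Proof of Theorem 1.** We begin with two reductions.

*Symmetrization.* Averaging $h$ over the permutations of its arguments does not change $\Delta$ in an exchangeable environment. It preserves monotonicity, and the average satisfies (4) if and only if $h$ does. So we may assume that $h$ is symmetric.

*Duality.* In an exchangeable environment, $M(\bar u-\bar e)=0$. Therefore
$$\Delta=M\big((\bar e-\bar u)(1-I)\big).\tag{A.2}$$
This is the advantage in the model with proposal $-d$, required number of votes $n-k+1$, and principle $1-h(-u)$. In that model, winners and losers change places, as do acceptance and rejection. The transformation preserves monotonicity and regularity, interchanges the two requirements in (4), and takes the levels $s\ge k$ to the levels below $n-k+1$.

A zero increment becomes winning under this transformation. This is harmless, because the arguments use only that every winning value exceeds every losing one. It thus suffices to prove (a) at levels $s<k$, and to prove the first requirement of (4) in (b) and (c).

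(a) Consider a shuffled proposal of level $s<k$, and put $b=s-k+g$. Since $X=s-Y<k$, formulas (1) and (4) give $I=h(u)\,\mathbf 1\{y_-\le Y\le b\}$. If $b<y_-$, then $I=0$. Otherwise $\Delta\ge0$ by Lemmas 2 and 3(b). Mixing over shuffled proposals proves (a).

(b) Put $a=k-g$. If $a\le0$, then $y_-=0$ and there is nothing to prove. Let $a\ge1$, and suppose that the first requirement fails. Let $y$ be the least number of winners in a vector at which $h>0$. By (5), $y/g<a/\ell\le1$.

Fix such a vector with $y$ winners. Choose nonempty finite sets $D_+$ and $D_-$ of winning and losing values that together contain its coordinates. For distributions $\nu_\pm$ on $D_\pm$, let $Z=(Z_1,\dots,Z_g)$ have independent coordinates, the first $y$ with law $\nu_+$ and the rest with law $\nu_-$. Choose $\nu_\pm$ to maximize the polynomial $\Psi=M(h(Z))$. The maximum is positive. Let $z_\pm$ be the means of these $\nu_\pm$.

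We use the first-order condition at the maximum, as in the Motzkin–Straus argument [10]. For $y\ge1$, symmetry of $h$ gives
$$\frac{\partial\Psi}{\partial\nu_+(t)}=y\,M\big(h(t,Z_2,\dots,Z_g)\big).$$
This derivative is constant on the support of $\nu_+$, since otherwise moving a little mass between two support points would increase $\Psi$. Hence $M(h(Z)\mid Z_i)=\Psi$ for $i\le y$. The same reasoning applies to $i>y$. So $h(Z)$ is uncorrelated with every $Z_i$.

Now take the i.i.d. environment with law $p\nu_++q\nu_-$, and let $p\to0$. Acceptance requires either $X\ge k$, or both $X\ge a$ and $Y\ge y$. Since $k=a+g>a+y$, every accepted outcome other than $(X,Y)=(a,y)$ has more than $a+y$ winners. Therefore
$$\Delta=\binom\ell a\binom gy\Psi\,(z_+-z_-)\Big(\frac yg-\frac a\ell\Big)p^{a+y}+O(p^{a+y+1}).$$
This is negative for small $p$, a contradiction.

(c) Again we may assume that $a=k-g\ge1$. Then $k>g>\ell$ and $y_-=k-\ell\le g$. Suppose that $h(u)=1$ at a vector $u$ with fewer than $k-\ell$ winners. Let $z_-$ be its largest losing coordinate, and let $z_+$ be a winning value not smaller than any of its coordinates. By regularity, $h$ coincides on $\{z_-,z_+\}^g$ with some A$_m$, where $m<k-\ell$.

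Take the i.i.d. environment on $\{z_-,z_+\}$, and let $q\to0$. A proposal is rejected exactly when $Y<m$ or $X<a$. The first event requires at least $g-m+1\ge n-k+2$ losers. The second requires at least $n-k+1$ losing egoists. So the only rejected outcome with at most $n-k+1$ losers is $(X,Y)=(a-1,g)$. By (A.2),
$$\Delta=-\binom\ell{a-1}(z_+-z_-)\Big(1-\frac{a-1}\ell\Big)q^{n-k+1}+O(q^{n-k+2}).$$
This is negative for small $q$, a contradiction. $\square$

**Proof of Corollary 1.** Let $\chi$ be bounded, continuous, and nondecreasing. For $\varepsilon>0$, the map $\psi(t)=\chi(t)-\chi(0)+\varepsilon t$ is a sign-preserving increasing bijection of $\mathbb R$. Apply Theorem 1(a) to the proposal $(\psi(d_i))_i$ and the principle $h\circ\psi^{-1}$, with $\psi^{-1}$ acting coordinatewise. The decisions are unchanged and $\psi(0)=0$. Hence $M(\psi(\tilde d_{\mathcal G}))\ge M(\psi(\tilde d_{\mathcal E}))$ for the actual increments $\tilde d_{\mathcal G}$ and $\tilde d_{\mathcal E}$ of a member and an egoist. Letting $\varepsilon\to0$ gives the same inequality for $\chi$. $\square$

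**Proof of Theorem 2.** (a) Principle B′ is the indicator of the symmetric increasing set
$$\{Y>y_+\}\cup\{Y\ge y_-,\ \bar u>0\},$$
and it satisfies (4). Subject to (4), it maximizes $\bar uh(u)$ at every $u$. The claims follow from (1) and Theorem 1.

(b) First consider A″. Put $J=\mathbf 1\{X+Y\ge k\}$. By symmetry, $M((Y/g-X/\ell)J)=0$, so $I$ may be replaced by $I-J$ in (6).

- If $I=1$ and $J=0$, the group voted "for." Then $Y/g>\alpha\ge(X+Y)/n$, so $Y/g>X/\ell$.
- If $I=0$ and $J=1$, the group voted "against." Then $Y/g\le\alpha<(X+Y)/n$, so $Y/g<X/\ell$.

Hence $\Delta>0$ provided that $I\ne J$ for some outcome $(X,Y)$. Under the hypotheses, the equation $x+y=k-1$ has at least two solutions with $0\le x\le\ell$ and $0\le y\le g-1$. At each of them, $J$ changes when $y$ increases by one. But $I$ can change in this way only at $y=[\alpha g]$. So $I\ne J$ somewhere.

Now let $h$ be B′, and put $\bar h(y)=M(h\mid Y=y)$. Given the set of winners, the increments are independent. The conditional covariance of $h$ with a member's increment is then nonnegative by monotonicity, and that with an egoist's increment is zero. So $\Delta(h)$ is at least the advantage of the principle $\bar h(Y)$:
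$$\Delta(h)\ge\sum_{m=0}^{g+1}\lambda_m\Delta(\mathrm A_m),\qquad\lambda_m=\bar h(m)-\bar h(m-1),$$
where $\bar h(-1)=0$ and $\bar h(g+1)=1$.

For $1\le m\le g$, we have $\lambda_m=M(h(U,w)-h(V,w))\ge0$. Here $U$ is a winning increment, $V$ is a losing one, and $w$ consists of $m-1$ winning and $g-m$ losing increments, all drawn independently from the conditional laws. Clearly $\lambda_0,\lambda_{g+1}\ge0$ as well. By (4), $\lambda_m=0$ unless $y_-\le m\le y_++1$. So every term of the sum is nonnegative by Theorem 1(a).

Take $m=[\alpha g]+1$. By Lemma 3(a), $h(U,w)-h(V,w)=1$ on the event $V<-\sum_iw_i<U$, which has positive probability. Thus $\Delta(h)\ge\lambda_m\Delta(\mathrm A'')>0$. $\square$

**Proof of Theorem 3.** We may take $\sigma=1$. Put
$$W=P\{k-g\le X<k\},\qquad S=\sqrt g\,\bar u,\qquad T=\frac{2Y-g}{\sqrt g}.$$
Then $S\sim N(0,1)$, $M(T^2)=1$, and $M(ST)=M|d_1|=\rho$. By (1),
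$$M_{\mathcal G}(h)=\frac{W}{\sqrt g}\,M(Sh),\qquad R(h)=\frac{M(Sh)}{f(0)}.\tag{A.3}$$
Since $n-k=k-1$, we also have $y_-=g-y_+$.

(a) For even $j\ge0$, let $\beta_j=2^{-j}\binom j{j/2}$. The sequence $\beta_j\sqrt{j+1}$ decreases strictly to $\rho$ by Wallis' formula, so $\beta_j>\rho/\sqrt{j+1}$. For a quota $m$, conditioning on the other members' increments gives
$$M(\bar uh)=M(u_1h)=f(0)\,2^{1-g}\binom{g-1}{m-1}.$$
For odd $g$, Theorem 2(a) now yields $R(\mathrm B')\ge R(\mathrm A'')=\sqrt g\,\beta_{g-1}>\rho$.

For even $g$, Lemma 3(a) gives $y_-\le g/2\le y_+$. So the principle $h$ that follows the majority of members and resolves ties by B respects the bounds. Given a tie, $g\bar u$ is distributed as a sum of $g/2$ independent copies of $|d_1|-|d_2|$. By Jensen's inequality, the expectation of its positive part is at least
$$M\big(\max(|d_1|-|d_2|,0)\big)=2(\sqrt2-1)f(0)>f(0)/2,$$
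where the equality is obtained in polar coordinates. A tie has probability $\beta_g$, so $M(\bar uh)>f(0)\beta_g\big(1+\frac1{2g}\big)$. Hence
$$R(\mathrm B')>\sqrt g\,\beta_g\Big(1+\frac1{2g}\Big)>\beta_g\sqrt{g+1}>\rho.$$

(b) By (3), the bounds prescribe the vote exactly when $|T|>t$, where $t=\sqrt g\,(g-1)/\ell$. This includes the case $g>\ell$, where they never prescribe it and $t\ge\sqrt g$. Up to a null event, B′ therefore differs from B exactly when $|T|>t$ and $ST<0$. By (A.3) and symmetry,
$$R(\mathrm B')=1-\frac2{f(0)}\,M\big(|S|\,\mathbf 1\{S<0,\ T>t\}\big).$$

The hypotheses imply $t\to c$. By the central limit theorem, $(S,T)$ converges in distribution to a standard normal pair with correlation $\rho$. The variables $|S|$ are uniformly integrable. So the last expectation tends to $0$ if $c=\infty$, and otherwise to
$$\int_0^\infty xf(x)\,F\Big(-\frac{c+\rho x}{\rho'}\Big)dx=f(0)F\Big(-\frac c{\rho'}\Big)-\rho f(c)F\Big(-\frac{\rho c}{\rho'}\Big).$$
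Here we integrated by parts and used $f(x)f((c+\rho x)/\rho')=f(c)f((x+\rho c)/\rho')$. This proves (7). The integral decreases strictly to zero in $c$, and (7) equals $\rho$ at $c=0$. $\square$

**Proof of Theorem 4.** Let $v$ be the number of votes "for" that the group casts under C. Then $v-Y=\min(Y,g-Y)$ if $\bar u>0$, and $v-Y=-\min(Y,g-Y)$ otherwise.

(a) It follows that $\bar u\,(I-\mathbf 1\{X+Y\ge k\})\ge0$ for every proposal. Hence $M_{\mathcal G}\ge M_0$.

For a shuffled proposal of level $s=k-j$, $j\ge1$,
$$I=\mathbf 1\{\bar u>0\}\,\mathbf 1\{j\le Y\le g-j\}.$$
This is zero if $2j>g$. Otherwise, by Lemma 2, it suffices to check that $K_s(j)\ge K_s(g-j+1)$. Since $\binom{g-1}{j-1}=\binom{g-1}{g-j}$, this reduces to
$$\binom{\ell-1}{k-2j}\ge\binom{\ell-1}{k-g-1}=\binom{\ell-1}{n-k}.$$
As $2j\le g$ and $2k\le n+2$, we have $k-g-1\le k-2j\le n-k$. The inequality follows from unimodality of the binomial coefficients.

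Levels $s\ge k$ are handled by (A.2). The dual principle has the same form, with $\bar u\ge0$ in place of $\bar u>0$, and $2(n-k+1)\le n+2$. So the same argument applies.

(b) We use the notation of the preceding proof. Up to a null event, C differs from B only when $ST<0$, and then by $j=|2Y-g|=\sqrt g\,|T|$ votes. The decision changes only if $X$ is among the first $j$ of the integers $k-g,\dots,k-1$ when $S>0$, or among the last $j$ of them when $S<0$.

These $g$ integers are symmetric about $\ell/2$, and the law of $X$ is symmetric and unimodal. So, given $u$, the probability of a change is at most $jW/g$ for $j\le g/2$, and at most $W$ for any $j$. In both cases it is at most $2jW/g$. Since $4|ST|\le(S-T)^2$ when $ST<0$,
$$1-R(\mathrm C)\le\frac{2M(|ST|\,\mathbf 1\{ST<0\})}{f(0)\sqrt g}\le\frac{M((S-T)^2)}{2f(0)\sqrt g}=\frac{1-\rho}{f(0)\sqrt g}=\frac{\sqrt{2\pi}-2}{\sqrt g}.$$

(c) Here $a=k-g\ge1$ and $y_+\le gn/(2\ell)<2g/3\le g-1$. By Theorem 1(b), an unbeatable $h$ equals 1 whenever $Y=g-1$.

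Let the increments be independent, equal to $1$ with probability $p$ and to $-g$ otherwise. Let $y\le g-1$ be the least number of winners in a vector of $\{1,-g\}^g$ at which $h>0$. Every such vector with $y$ winners has $\bar u<0$. Expanding in $p$ as in the proof of Theorem 1(b), we get
$$M_{\mathcal G}=-\kappa p^{a+y}+O(p^{a+y+1})\quad\text{with }\kappa>0.$$
On the other hand, $M_0=O(p^k)$ and $k>a+y$. Hence $M_{\mathcal G}<M_0$ for small $p$. $\square$
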